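\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\ath}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{{\cal E}}

\begin{document}

\title{Replica method and stable saddle points\\ at an integer number of replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Campellone, Parisi and Virasoro proposed to derive one-step replica symmetry breaking by summing, for each integer number of replicas, over the saddle points made of independent constant blocks. In this note we ask whether this choice leaves out any stable real saddle point. For the pure $p$-spin models in zero field, Ising or spherical, with odd $p\ge3$, we prove that it does not, at any temperature and for any number of replicas. For even $p\ge 4$ the same is true among matrices with non-negative entries. No symmetry among the replicas is assumed. The statement fails for some mixed Ising models, which have stable saddle points that are not even ultrametric.
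\end{abstract}

\section{Introduction}

In the replica approach to mean field spin glasses the moments of the partition function are written as integrals over an overlap matrix $Q$, and the form of $Q$ is then guessed \cite{mpv}. Campellone, Parisi and Virasoro \cite{cpv} suggested a version of the method in which the number $k$ of replicas remains an integer. The price is that subdominant saddle points must be kept. They conjectured that the sum over all saddle points gives the correct free energy. They further conjectured that, in models with one-step breaking, it is enough to keep the matrices made of constant diagonal blocks of arbitrary sizes. They also assumed that the size of a block determines its overlap.

The block matrices were chosen by analogy with the usual Ansatz. It is natural to ask whether something intrinsic singles them out. Stationarity does not: we shall see that at low temperature there is a saddle point for every graph on $k$ vertices.

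In this note we show that in the pure $p$-spin models, the examples proposed in \cite{cpv}, \emph{stability} does. For odd $p\geq 3$ and zero field, the stable real saddle points are exactly the block matrices, with one admissible overlap for each block size above a threshold. For even $p\ge4$ we prove this among non-negative matrices. Our main case is the Ising model, where the result is perhaps unexpected. Its equilibrium state needs more and more levels of replica symmetry breaking as the temperature is lowered \cite{gardner,acz}, yet none of these stable saddle points ever develops a second level.

The closest rigorous results known to us concern the \emph{dominant} saddle point, whose replica symmetry was established in \cite{vhp} for the Sherrington--Kirkpatrick model; see \cite{tal} for real moments. Those results do not constrain the other local maxima. In the random energy model the sum over blocks is exact \cite{de}, and its resummation was developed in \cite{cpv,dots,dm}. Metastable saddle points of prescribed form were studied in the limit of zero replicas in \cite{fv}. We know of no earlier classification at finite $p$.

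The proof has two parts. We first show that two replicas with a large enough overlap are exactly interchangeable, so that the replicas fall into cells. We then show that different cells with a positive overlap give an unstable direction. In the Ising case each part rests on a correlation inequality for ferromagnets (Lemma \ref{three} and Proposition \ref{resp}), which we have not seen elsewhere.

\section{The saddle points at integer $k$}

Let $p\ge3$ be an integer and $\beta>0$. The energy $H_N$ is a centred Gaussian function with covariance $N(\sigma\cdot\sigma'/N)^p$, on $\{-1,1\}^N$ (Ising case) or on the sphere of radius $\sqrt N$ (spherical case). Let $Z_N$ be the uniform average of $e^{-\beta H_N}$. A $k\times k$ overlap matrix $Q$, symmetric and with unit diagonal, contributes $\exp(NS_k(Q)+o(N))$ to $\overline{Z_N^k}$, where
\begin{equation}
S_k(Q)=\frac{k\beta^2}{2}+\beta^2\sum_{a<b}Q_{ab}^p-I(Q).
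\end{equation}
Up to normalization, $-S_k$ is the effective free energy of \cite{cpv}.

In the spherical case $I(Q)=-\frac12\ln\det Q$, on positive definite matrices. In the Ising case $I$ is the Legendre transform of
\[
J\mapsto\ln\Big(2^{-k}\sum_{\sigma\in\{-1,1\}^k}\exp\sum_{a<b}J_{ab}\sigma_a\sigma_b\Big),
\]
on the interior of its domain. In both cases $I$ is analytic and its Hessian $I''$ is positive definite.

A \emph{saddle point} is a real stationary point of $S_k$, that is, a solution of
\begin{equation}\label{sp}
\frac{\partial I}{\partial Q_{ab}}=J_{ab},\qquad J_{ab}\equiv p\beta^2Q_{ab}^{p-1}.
\end{equation}
In the spherical case this reads $(Q^{-1})_{ab}=-J_{ab}$ for $a\ne b$. In the Ising case it reads $Q_{ab}=\av{\sigma_a\sigma_b}$, for the system of $k$ spins with couplings $J$; moreover $(I'')^{-1}$ is the covariance matrix $\Gamma$ of the products $\sigma_a\sigma_b$. As in \cite{cpv}, a saddle point is \emph{stable} if the Hessian of $-S_k$ is non-negative. Every local maximum of $S_k$ is stable.

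\begin{theorem}\label{main}
Fix $p\ge3$, $\beta>0$, and the Ising or the spherical model. There are an integer $m_0\ge2$ and numbers $q_m\in(0,1)$, $m\ge m_0$, with the following property. For every $k\geq 2$, the stable saddle points with non-negative entries correspond one to one to the partitions of $\{1,\dots,k\}$ into blocks of size $1$ or at least $m_0$. For $a\ne b$,
\[
Q_{ab}=\begin{cases}q_m&\text{if $a,b$ lie in the same block, of size $m$},\\
0&\text{otherwise.}\end{cases}
\]
If $p$ is odd, every saddle point has non-negative entries, so there are no other stable saddle points.
\end{theorem}

For even $p$ the maps $Q_{ab}\to\epsilon_a\epsilon_bQ_{ab}$, $\epsilon_a=\pm1$, are symmetries. The theorem therefore covers every matrix whose signs can be removed in this way.

The function $S_k$ is additive on block diagonal matrices. Let $s_m$ be its value on a single block of size $m$, with $s_1=\beta^2/2$. For odd $p$ the theorem gives the identity of formal series
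\begin{equation}\label{expo}
\sum_{k\ge0}\frac{(-t)^k}{k!}\sum_{Q\ {\rm stable}}e^{NS_k(Q)}
=\exp\Big(-te^{Ns_1}+\sum_{m\ge m_0}\frac{(-t)^m}{m!}e^{Ns_m}\Big).
\end{equation}
This is the exponentiation on which \cite{cpv} is based, now with the sum running over \emph{all} stable saddle points.

We use the following standard facts. ``Increasing'' is meant in the weak sense.
\begin{itemize}
\item \emph{Griffiths inequalities} \cite{friedli}. In an Ising ferromagnet, products of spins have non-negative means and covariances.
\item \emph{FKG inequality} \cite{fkg}. On a finite product of ordered sets of real numbers, suppose that a law has a supermodular log-density with respect to a product measure. Then increasing functions are positively correlated.
\item \emph{Random cluster representation} \cite{grc}. Give to the edge configuration $\omega$ the weight $2^{\#{\rm clusters}}\prod_e(e^{2J_e}-1)^{\omega_e}$. Independent fair signs on the clusters reproduce the ferromagnet. The measure satisfies FKG, also after conditioning on some edges. The conditional probability that $e$ is open increases with the conditioning and is at most $\pi_e=1-e^{-2J_e}$.
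\item A positive definite matrix with non-positive off-diagonal entries (a \emph{Stieltjes matrix}) has a non-negative inverse. An entry of the inverse is positive exactly when its two indices are connected in the graph of the matrix.
\end{itemize}

For odd $p$, equation (\ref{sp}) gives $J\ge0$, hence $Q\ge0$. This proves the last sentence of the theorem.

Let now $Q\ge0$ be any saddle point. Its entries are positive inside each connected component of the graph $\{J_{ab}>0\}$ and vanish between components. Changing the sign of all the replicas of one component preserves both $I$ and $Q$. Hence $I''$ does not couple entries inside components to entries between components. In the latter directions the energy term has zero Hessian, because $p\ge3$. By additivity, a block diagonal matrix is therefore a stable saddle point if and only if each of its blocks is. It remains to classify the stable saddle points with positive entries.

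\section{A single block}

We begin with the $m\times m$ matrices, $m\ge2$, whose off-diagonal entries all equal $q\in(0,1)$. Let $J_m(q)$ be the common value of $\partial I/\partial Q_{ab}$, and put $R_m(q)=q/J_m(q)$.

\begin{lemma}\label{conc}
$R_m$ is concave and tends to $0$ as $q\to1$. At fixed $q$ it increases to infinity with $m$.
\end{lemma}

\begin{proof}
In the spherical case $R_m=(1-q)(1+(m-1)q)$. In the Ising case $q$ is the pair correlation of $m$ spins with uniform coupling $J$. The Griffiths inequalities show that it increases with $m$ and that $\ath q\ge(m-2)\ath(\tanh^2J)$. Also $J\to\infty$ as $q\to1$. Only concavity remains.

Let $h$ have density proportional to $e^{-h^2/2J}\cosh^mh$, and put $v=\tanh^2h$ and $G=\tanh h/h$. Then $q=Ev$. Integration by parts gives $E[hf]/J=E[f'+mf\tanh h]$. Taking $f=v/h$ we get
\[
R_m=E\psi,\qquad \psi=(m-2)\,vG+1-(1-G)^2 .
\]
Since $1/G=\int_0^1ds/(1-s^2v)$, the function $G\le1$ is decreasing in $v$, and it is strictly concave by the Cauchy--Schwarz inequality. Hence $\psi$ is strictly concave in $v$.

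The laws of $h$ form an exponential family in $h^2$ with parameter $\vartheta=-1/2J$, and $dq/d\vartheta=\Cov(v,h^2)>0$. At a given $\vartheta$ choose constants $c_0,c_1$ such that $u=\psi-c_0-c_1v$ is orthogonal to $1$ and $h^2$. Then $u$ changes sign at least twice as a function of $h^2$. By concavity it does so exactly twice, at points $z_1<z_2$, with signs $-,+,-$. Therefore
\[
\Big(\frac{dq}{d\vartheta}\Big)^2R_m''(q)=E[uh^4]=E[u\,(h^2-z_1)(h^2-z_2)]<0.\qedhere
\]
\end{proof}

Along these matrices $dS_m/dq$ is a positive multiple of
\[
\Delta_m(q)=R_m(q)-\frac{q^{2-p}}{p\beta^2}.
\]
This function is strictly concave, and negative near both ends of $(0,1)$. It has a zero exactly when $m$ is at least some finite $m_0$. Its largest zero $q_m$ is the only one at which $d^2S_m/dq^2\le0$.

The constant direction decides stability. Indeed, the Hessian of the energy term is a multiple of the identity, so it suffices to see that the constant direction gives the smallest eigenvalue of $I''$. In the Ising case $\Gamma$ has non-negative entries and equal row sums, so this follows from the Perron--Frobenius theorem. In the spherical case put $\alpha=1/(1-q)$ and $J=J_m(q)$. Then $Q^{-1}=\alpha-J{\bf 1}{\bf 1}^T$ and $\alpha>mJ$. The form $\frac12\Tr(Q^{-1}XQ^{-1}X)$ has the eigenvalues
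\[
\alpha^2,\qquad \alpha^2-(m-2)\alpha J,\qquad \alpha^2-2(m-1)\alpha J+m(m-1)J^2 .
\]
They belong respectively to matrices with zero row sums, to $X_{ab}=u_a+u_b$ with $\sum_a u_a=0$, and to constant $X_{ab}$. The last is the smallest.

Thus the constant blocks are as stated in Theorem \ref{main}. We must now prove that \emph{a stable saddle point with positive entries is constant off the diagonal}.

\section{Interchangeable replicas}

Define
\[
\kappa(x)=\frac{(1-x^2)\ath x}{x}\quad\text{(Ising)},\qquad
\kappa(x)=\frac{1-x^2}{1+x^2}\quad\text{(spherical)}.
\]
Both functions decrease strictly from $1$ to $0$ on $(0,1)$. Let $q_*$ be the solution of $\kappa(q_*)=1/(p-1)$. In the spherical case $q_*^2=(p-2)/p$.

In the Ising case $\kappa(x)=\sum_{n\ge1}c_n(1-x^{2n})$, with $c_n=2/(4n^2-1)$ and $\sum c_n=1$. It follows that
\begin{equation}\label{kap}
\kappa(x)\ge1-x^2,\qquad \kappa(x^{5/4})\le\tfrac54\kappa(x).
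\end{equation}
It also follows that $1/\kappa$ is a power series in $x^2$ with positive coefficients, so it is strictly convex in $\ln x$. Since $1/\kappa=d\ln\ath x/d\ln x$, we obtain
\begin{equation}\label{hh}
\ln\frac{\ath y}{\ath x}>\frac{\ln(y/x)}{\kappa(\sqrt{xy})},\qquad 0<x<y<1 .
\end{equation}

Our first correlation inequality compares an arbitrary ferromagnet with a chain $a$--$c$--$b$ of three spins, for which it can be an equality.

\begin{lemma}\label{three}
Consider an Ising ferromagnet in zero field with positive couplings and correlations $Q$. Suppose that $\lambda\ge1$ and $J_{bd}\le\lambda J_{ad}$ for all $d\ne a,b$. For $c\ne a,b$ put
\[
x=\sqrt{Q_{ab}Q_{ac}/Q_{bc}},\qquad y=\sqrt{Q_{ab}Q_{bc}/Q_{ac}} .
\]
Then $x,y<1$ and $\ath y\le\lambda\ath x$.
\end{lemma}

\begin{proof}
By continuity we may take $\lambda>1$. Define $\chi:(0,1)\to(0,1)$ by
\[
\chi(\tanh u\,\tanh\lambda u)=\tanh u/\tanh\lambda u,\qquad u>0 .
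\]
It is enough to prove
\begin{equation}\label{chi}
Q_{ac}\ge\chi(Q_{ab})\,Q_{bc}.
\end{equation}
Indeed, if $Q_{ab}=\tanh u\tanh\lambda u$, then (\ref{chi}) says that $x\ge\tanh u$ and $y\le\tanh\lambda u$. Exchanging $a$ and $b$, with a suitable $\lambda$, gives $x<1$.

\emph{The function $\chi$ is increasing and convex.} With $z=2\lambda u$ and $s(z)=\sinh z/z$, differentiation gives
\[
\chi'=\frac{s(z)}{s(z)+s(z/\lambda)}\cdot\frac{s(z)-s(z/\lambda)}{s(z)-1}\cdot
\frac{(\sinh z-z)(\cosh z+1)}{\sinh z\,(\cosh z-1)} .
\]
Each factor is a quotient of power series with positive coefficients. The quotients of corresponding coefficients are
\[
\frac1{1+\lambda^{-2n}}\ \ (n\ge0),\qquad 1-\lambda^{-2n}\ \ (n\ge1),\qquad \frac{4^n-2n}{4^n-1}\ \ (n\ge1).
\]
They increase with $n$, so each factor increases with $z$.

\emph{Three spins.} If $J_{bc}\le J_{ac}$, then $Q_{ac}\ge Q_{bc}$ and (\ref{chi}) holds. Otherwise put $q_0=\tanh J_{ac}\tanh J_{bc}$ and $r_0=\tanh J_{ac}/\tanh J_{bc}$. The hypothesis gives $r_0\ge\chi(q_0)$. Direct summation gives
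\[
\ath Q_{ab}=\ath q_0+J_{ab},\qquad \ath(Q_{ac}/Q_{bc})=\ath r_0+J_{ab}.
\]
Hence (\ref{chi}) follows if $\ath\chi(q)-\ath q$ decreases in $q$. This difference equals $\frac12\ln[\tanh(\lambda+1)u/\tanh(\lambda-1)u]$, which decreases in $u$.

\emph{The general case.} In the random cluster representation, condition on the states $\omega$ of the edges that touch neither $a$ nor $b$. Each cluster of $\omega$ becomes one spin, coupled only to $a$ and $b$, and the hypothesis on the couplings is preserved. Summing over the clusters that do not contain $c$ only increases the coupling between $a$ and $b$. Thus the conditional correlations $Q^\omega$ satisfy (\ref{chi}). They increase with $\omega$ by the Griffiths inequalities. The FKG and Jensen inequalities now give
\[
Q_{ac}\ge E[\chi(Q^\omega_{ab})Q^\omega_{bc}]\ge E[\chi(Q^\omega_{ab})]\,Q_{bc}\ge\chi(Q_{ab})Q_{bc}.\qedhere
\]
\end{proof}

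In the rest of this section $Q$ is a saddle point with positive entries, stable or not.

\begin{proposition}\label{twin}
If $a\ne b$ and $Q_{ab}\ge q_*^2$, then $Q_{ac}=Q_{bc}$ for all $c\ne a,b$.
\end{proposition}

\begin{proof}
Suppose that the two rows differ. Exchanging $a$ and $b$ if necessary, we have
\[
\theta\equiv\max_{d\ne a,b}Q_{bd}/Q_{ad}>1 .
\]
Let $c$ attain the maximum. By (\ref{sp}), $J_{bd}\le\theta^{p-1}J_{ad}$ for all $d\neq a,b$, with equality at $c$. We show that $Q_{ab}<q_*^2$.

In the Ising case apply Lemma \ref{three} with $\lambda=\theta^{p-1}$. Here $y/x=\theta$ and $xy=Q_{ab}$. Thus (\ref{hh}) gives $p-1>1/\kappa(\sqrt{Q_{ab}})$, as required.

In the spherical case put $f(d)=Q_{bd}-\theta Q_{ad}$. It vanishes at $c$ and is non-positive for $d\ne a,b$. Row $c$ of the identity $Q^{-1}Q=1$ gives
\[
0=\sum_{d\ne c}J_{cd}f(d)\le J_{ca}\big[Q_{ab}-\theta+\theta^{p-1}(1-\theta Q_{ab})\big].
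\]
Writing $\theta=e^{2u}$, we find $Q_{ab}\le\sinh((p-2)u)/\sinh(pu)<(p-2)/p$.
\end{proof}

By this proposition, the relation $Q_{ab}\ge q_*$ is an equivalence relation. We call its classes \emph{cells}. Permutations inside a cell preserve $Q$. Consequently the overlap is constant inside each cell and takes a single value $Q_{AB}$ between two cells $A\ne B$. Let $n(A,B)\in\{0,1,2\}$ be the number of cells among $A,B$ that have more than one element.

\begin{proposition}\label{gap}
For distinct cells, $Q_{AB}<q_*$. If $n(A,B)\ge1$, then $Q_{AB}<q_*^2$. In the Ising case, if $n(A,B)=2$, then $Q_{AB}<q_*^3$.
\end{proposition}

\begin{proof}
The first bound is the definition of a cell. Let $a\ne a'$ lie in $A$ and let $b\in B$. If $Q_{ab}\ge q_*^2$, Proposition \ref{twin} gives $Q_{ba'}=Q_{aa'}\ge q_*$, a contradiction. This proves the second bound.

For the third, let $b'\ne b$ also lie in $B$, and define $\theta,c,x,y$ as in the previous proof. Then $\theta\ge Q_{bb'}/Q_{ab'}>1/q_*$. Also $c\ne a'$, because the ratio at $a'$ is less than one.

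Condition on $\sigma_a=\sigma_{a'}$, an event of probability $\pi=(1+Q_{aa'})/2\ge\sqrt{q_*}$. We obtain a ferromagnet in which the couplings of $a$ are doubled. For $d\ne a,a'$ its correlations satisfy $\hat Q_{ad}=Q_{ad}/\pi$, because $Q_{ad}=\av{\frac12(\sigma_a+\sigma_{a'})\sigma_d}$. Moreover $\hat Q_{bc}\ge Q_{bc}$. Hence its parameters satisfy
\[
\hat y\ge y,\qquad \hat x\le x_1\equiv x/\sqrt{q_*}<y .
\]
Lemma \ref{three} gives $\ath y\le\lambda\ath x_1$ with $\lambda=\max(1,\theta^{p-1}/2)$. Since $x_1<y$, we must have $\lambda=\theta^{p-1}/2$.

Suppose that $Q_{ab}\ge q_*^3$, and put $\ell=-\ln q_*$ and $D=\ln(y/x_1)$. Then $x_1y\ge q_*^{5/2}$, so $D\le5\ell/2$. Also $\ln\theta=D+\ell/2$. By (\ref{kap}) and (\ref{hh}),
\[
\tfrac45(p-1)D<\ln\lambda=(p-1)(D+\ell/2)-\ln2 .
\]
It follows that $(p-1)\ell>\ln2$. On the other hand, (\ref{kap}) gives
\[
q_*^{p-1}\ge\Big(1-\frac1{p-1}\Big)^{(p-1)/2}\ge\frac12 ,
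\]
which is a contradiction.
\end{proof}

\section{The response of the overlaps}

We need to know how fast an Ising correlation grows when the couplings between cells are all multiplied by a common factor. For two spins the logarithmic derivative is exactly $\kappa$. We show that $\kappa$ gives a lower bound in general.

We start with the case in which every cell is a single spin. For independent edges, the estimate behind the next lemma is a form of a classical inequality of reliability theory \cite[Section 2.5]{gperc}.

\begin{lemma}\label{ent}
In a zero-field ferromagnet with weight $e^{\cE}$, $\cE=\sum_{c<d} J_{cd}\sigma_c\sigma_d$, let $a\neq b$ and $\av{\sigma_a\sigma_b}=\tanh K$. Then
\[
\av{\cE\mid\sigma_a=\sigma_b}-\av{\cE\mid\sigma_a\ne\sigma_b}\ge2K .
\]
\end{lemma}

\begin{proof}
Discard the edges with $J_e=0$. Let $\phi$ be the random cluster measure with $a$ and $b$ identified. Let ${\cal D}$ be the decreasing event that no open path of the original graph joins $a$ to $b$, and put $\nu=\phi(\cdot\mid{\cal D})$. Counting compatible spin configurations gives $\phi({\cal D})=e^{-2K}$. The left side of the inequality is therefore
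\begin{equation}\label{russo}
\sum_eJ_e\frac{\partial(2K)}{\partial J_e}=\sum_e\frac{2J_e}{\pi_e}\big[\phi(\omega_e=1)-\nu(\omega_e=1)\big].
\end{equation}

Order the edges. Let $\phi_e$ and $\nu_e$ be the conditional probabilities that $e$ is open, given the earlier edges. Then $\nu_e\le\phi_e\le\pi_e$. Let $d(u|v)$ be the relative entropy of two Bernoulli laws. By convexity in its first argument,
\[
d(\nu_e|\phi_e)\le(\phi_e-\nu_e)\frac{-\ln(1-\phi_e)}{\phi_e}\le(\phi_e-\nu_e)\frac{2J_e}{\pi_e}.
\]
The relative entropy of $\nu$ with respect to $\phi$ is $2K$, and by the chain rule it equals $\sum_eE_\nu d(\nu_e|\phi_e)$. Now $E_\nu\nu_e=\nu(\omega_e=1)$. Since $\phi_e$ is increasing, FKG gives $E_\nu\phi_e\le\phi(\omega_e=1)$. Hence $2K$ is at most (\ref{russo}).
\end{proof}

\begin{proposition}\label{resp}
Divide the spins of a zero-field ferromagnet into groups, and suppose that the coupling between spins of different groups depends only on the two groups. Let $M_C$ be the mean spin of group $C$, and let $\cE$ be the sum of $J_{ab}\sigma_a\sigma_b$ over the pairs in different groups. If $A\ne B$ and $\av{M_AM_B}>0$, then
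\[
\Cov(M_AM_B,\cE)\ge\kappa(\rho)\av{M_AM_B},\qquad \rho=\frac{\av{M_AM_B}}{\av{|M_AM_B|}},
\]
where $\kappa$ is the Ising function.
\end{proposition}

\begin{proof}
We have $\cE=\sum_{C<D}W_{CD}M_CM_D$ with $W\ge0$. Write $M_C=r_C\tau_C$, where $r_C=|M_C|$ and $\tau_C=\pm1$ is chosen by a fair coin if $r_C=0$. When $\cE$ is switched off, all the moduli and signs are independent, and the signs are fair.

Given $r$, the signs form a ferromagnet with couplings $W_{CD}r_Cr_D$. By the Griffiths inequalities, the logarithm of its partition function has non-negative mixed derivatives in the $r_C$. Thus the law of $r$ satisfies FKG. This remains true if we fix some moduli, or weight the law by $w=r_Ar_B$, or condition on $\tau\equiv\tau_A\tau_B=1$ (which merges two spins).

Put $\zeta=(r_A,r_B)$ and
\[
g=\tanh K=\av{\tau\mid\zeta},\qquad U=\av{\cE\mid\zeta}.
\]
These functions are defined for all real $r_A,r_B\ge0$, since given $\zeta$ the signs $\tau_A,\tau_B$ and the spins outside $A\cup B$ form a ferromagnet. The function $K$ is increasing and vanishes when $w=0$.

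\emph{Step 1: $\Cov(\tau,\cE\mid\zeta)\ge(1-g^2)K$.} Fix $\zeta$. Let $e^{L_\pm(r)}$ be the uniform average of $e^\cE$ over the signs with $\tau=\pm1$, and let $U_\pm(r)=\av{\cE\mid r,\tau=\pm1}$. Lemma \ref{ent} says that $U_+-U_-\ge L_+-L_-$. As functions of the remaining moduli:
\begin{itemize}
\item $L_+-L_-$ is increasing, by the Griffiths inequalities;
\item $U_+-L_+$ is increasing, since its derivative in the coupling of $\tau_C\tau_D$ is $\Cov(\tau_C\tau_D,\cE\mid r,\tau=1)\ge0$;
\item $L_-$ is increasing, since it is even and convex in each $r_C$ with $C\ne A,B$.
\end{itemize}
Let $E_\pm$ be the expectation over these moduli given $\zeta$ and $\tau=\pm1$. The density of $E_-$ with respect to $E_+$ is $e^{2K+L_--L_+}$, which is decreasing. By FKG and then Jensen's inequality,
\[
E_-U_-\le E_-[U_+-L_++L_-]\le E_+[U_+-L_++L_-]\le E_+U_+-2K .
\]
The covariance equals $\frac12(1-g^2)(E_+U_+-E_-U_-)$, and the claim follows.

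\emph{Step 2: $K/w$ is decreasing on $\{w>0\}$.} Let $\Lambda(x)$ be the logarithm of the partition function of the spins outside $A\cup B$, with $M_B=r_B$ and $M_A=x$, including the term $W_{AB}xr_B$. It is convex, and $K=\frac12[\Lambda(r_A)-\Lambda(-r_A)]$. The remaining spins see fields $u_d+xv_d$ with $u,v\ge0$, and $\Lambda''(x)=\Var(v\cdot\sigma)$.

We claim that $\Lambda''(x)\le\Lambda''(-x)$ for $x\ge0$, and we use the four-copy argument of Ellis and Monroe \cite{em}. Take independent copies $\sigma^1,\sigma^2$ at $x$ and $\sigma^3,\sigma^4$ at $-x$. Make the orthogonal change of variables
\[
\eta^1\pm\eta^2=\sigma^1+\sigma^2,\ \ \sigma^3+\sigma^4,\qquad
\eta^3\pm\eta^4=\sigma^3-\sigma^4,\ \ \sigma^1-\sigma^2 ,
\]
where the first value goes with the upper sign. The pair interaction keeps its form, and the field term becomes $2u\cdot\eta^1+2xv\cdot\eta^2$. At one site, $\eta$ runs over the vectors with a single non-zero entry $\pm2$ and the sign vectors of product $+1$. Every monomial has a non-negative sum over this set. Expanding the Boltzmann weight, we conclude that
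\[
\Lambda''(-x)-\Lambda''(x)=2\av{(v\cdot\eta^3)(v\cdot\eta^4)}\ge0 .
\]
Thus $K$ is concave in $r_A$, and likewise in $r_B$. It vanishes on the axes, so $K/w$ is decreasing in each variable.

\emph{Step 3: $U-Kg$ is increasing.} Put $x=r_A$, and let $\cE_A$ be the part of $\cE$ that contains $M_A$. Given $\zeta$ and $\tau=\pm1$, the mean of $\cE_A$ is $\pm x\Lambda'(\pm x)=\alpha\pm\gamma$, where $\gamma=x\partial_xK$. By Step 2, $0\le\gamma\le K$. By convexity of $\Lambda$, $\alpha+\gamma\ge K$. The Griffiths inequalities give
\[
x\partial_xU=\av{\cE_A\mid\zeta}+\Cov(\cE_A,\cE\mid\zeta)
\ge\av{\cE_A\mid\zeta}+\Var(\cE_A\mid\zeta)\ge\alpha+g\gamma+(1-g^2)\gamma^2 .
\]
Since $x\partial_x(Kg)=g\gamma+(1-g^2)K\gamma$, we get
\[
x\partial_x(U-Kg)\ge(K-\gamma)\big(1-(1-g^2)\gamma\big)\ge0 .
\]
Here we used $(1-g^2)K=g\kappa(g)\le1$. The same argument applies to $r_B$.

\emph{Step 4.} Let $E$ be the expectation over $\zeta$, and $\hat E$ the expectation weighted by $w$. Then $\av{M_AM_B}=E[wg]$ and $\rho=\hat Eg$. Steps 1 and 3, with FKG, give
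\begin{align*}
\Cov(w\tau,\cE)&=E[w\Cov(\tau,\cE\mid\zeta)]+\Cov(wg,U)\\
&\ge E[w(1-g^2)K]+\Cov(wg,Kg)=Ew\,\big(\hat EK-\rho E[Kg]\big).
\end{align*}
By Step 2 and two more uses of FKG,
\[
E[Kg]=Ew\;\hat E[(K/w)g]\le Ew\;\hat E[K/w]\,\hat Eg=\rho EK\le\rho\hat EK .
\]
Finally $\hat EK\ge\ath\rho$ by Jensen's inequality. The covariance is therefore at least $Ew\,(1-\rho^2)\ath\rho=\kappa(\rho)E[wg]$.
\end{proof}

\section{The unstable direction}

Let $Q$ be a saddle point with positive entries and at least two cells. We show that it is unstable. Since the overlap is constant inside a cell, this completes the proof of Theorem \ref{main}.

\medskip\noindent\emph{The Ising case.} Take the cells as the groups of Proposition \ref{resp}. If $|A|>1$, then $\av{|M_A|}\ge\av{M_A^2}\ge q_*$. The moduli are positively correlated, so $\av{|M_AM_B|}\ge q_*^{n(A,B)}$. Proposition \ref{gap} then gives $\rho<q_*$ for every pair of distinct cells.

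Let ${\cal F}$ be the set of pairs of replicas in different cells, and put $X_{ab}=\Cov(\sigma_a\sigma_b,\cE)$ for all $a<b$. By the symmetry inside cells and Proposition \ref{resp},
\[
X_{ab}>\kappa(q_*)\,Q_{ab}=\frac{Q_{ab}}{p-1},\qquad ab\in{\cal F}.
\]
Since $X=\Gamma(J1_{\cal F})$, we have $X\cdot I''X=\sum_{\cal F}J_{ab}X_{ab}$. The Hessian of the energy term is diagonal, with positive entries $(p-1)J_{ab}/Q_{ab}$. The second derivative of $S_k$ in the direction $X$ is therefore at least
\begin{equation}\label{unst}
\sum_{ab\in\cal F}J_{ab}X_{ab}\Big((p-1)\frac{X_{ab}}{Q_{ab}}-1\Big)>0 .
\end{equation}

\medskip\noindent\emph{The spherical case.} Put $\mu_A=|A|^{-2}\sum_{a,a'\in A}Q_{aa'}$, so that $\mu_A\ge q_*$. Define a positive definite matrix indexed by the cells:
\[
\rho_{AA}=1,\qquad \rho_{AB}=Q_{AB}/\sqrt{\mu_A\mu_B}.
\]
By Proposition \ref{gap}, $\rho_{AB}<q_*$ for $A\ne B$. We vary the $Q_{AB}$ and keep the overlaps inside the cells fixed. Decomposing $Q$ on the vectors that are constant on cells and on their orthogonal complement gives
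\[
S_k={\rm const}+\sum_{A<B}V_{AB}\rho_{AB}^p+\tfrac12\ln\det\rho,\qquad V_{AB}>0 .
\]
Stationarity gives $(\rho^{-1})_{AB}=-\tilde J_{AB}$, where $\tilde J_{AB}=pV_{AB}\rho_{AB}^{p-1}>0$. In particular $\rho^{-1}$ is a Stieltjes matrix.

Let $\circ$ denote the entrywise product. Let $D$ be the diagonal matrix with entries $(\rho\circ\rho)^{-1}{\bf 1}$, and put $X=\rho D\rho-\rho$. This matrix has zero diagonal, and $\rho^{-1}X\rho^{-1}=D-\rho^{-1}$. The second derivative of $S_k$ in the direction $X$ is thus
\[
\sum_{A<B}\tilde J_{AB}X_{AB}\Big((p-1)\frac{X_{AB}}{\rho_{AB}}-1\Big).
\]
As in (\ref{unst}), it is positive once we show that $X_{AB}\ge\kappa(\rho_{AB})\rho_{AB}$.

Let $\rho_A$ be column $A$ of $\rho$, and put $z=(\rho\circ\rho)^{-1}(\rho_A\circ\rho_B)$. Then
\begin{equation}\label{zz}
\sum_Cz_C=X_{AB}+\rho_{AB},\qquad \sum_C(\rho_{AC}^2+\rho_{BC}^2)z_C=2\rho_{AB}.
\end{equation}

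We claim that $z_C\ge0$ for $C\ne A,B$. We use a theorem of Chen \cite{chen}: if $G$ is the inverse of a non-singular M-matrix, so is $G\circ G$. In particular, if $G^{-1}$ is a Stieltjes matrix, so is $(G\circ G)^{-1}$. Let $e=e_A+e_B$ be the sum of two coordinate vectors, let $f=\rho e$, and let $s\ge1/\tilde J_{AB}$. Then
\[
G=\begin{pmatrix}\rho&f\\ f^T&e^Tf+s\end{pmatrix},\qquad
G^{-1}=\begin{pmatrix}\rho^{-1}+ee^T/s&-e/s\\-e^T/s&1/s\end{pmatrix},
\]
and $G^{-1}$ is a Stieltjes matrix. The last column of $(G\circ G)^{-1}$ is a positive multiple of $(-(\rho\circ\rho)^{-1}(f\circ f),\,1)$. Hence $(\rho\circ\rho)^{-1}(f\circ f)=e+2z$ is non-negative, which proves the claim.

For $C\neq A,B$, the number $\rho_{AB}-\rho_{AC}\rho_{CB}$ is an entry of the inverse of a principal submatrix of $\rho^{-1}$, so it is non-negative. Therefore
\[
\rho_{AC}^2+\rho_{BC}^2\le1+\rho_{AC}^2\rho_{BC}^2\le1+\rho_{AB}^2 .
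\]
For $C=A,B$ both inequalities are equalities. Now (\ref{zz}) gives $X_{AB}+\rho_{AB}\ge2\rho_{AB}/(1+\rho_{AB}^2)$. This is the required bound, and Theorem \ref{main} is proved.

\section{Other saddle points}

Neither stability nor the restriction to a single power can be dropped.

First fix $k$ and let $\beta$ be large. Put $\epsilon=(p\beta^2)^{-1/(p-2)}$ and $Q_{ab}=\epsilon X_{ab}$. Near the identity matrix $\partial I/\partial Q_{ab}$ is $Q_{ab}$ plus terms of second order, so (\ref{sp}) becomes
\[
X_{ab}^{p-1}=X_{ab}+O(\epsilon).
\]
At $\epsilon=0$ every choice of $X_{ab}\in\{0,1\}$ is a non-degenerate solution. The implicit function theorem gives one saddle point for each of the $2^{k(k-1)/2}$ graphs on the replicas. It is not of block form unless the graph is a disjoint union of cliques.

Next replace $\beta^2q^p$ by a mixture $\xi(q)$, so that $J_{ab}=\xi'(Q_{ab})$.

\begin{proposition}
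Let $n$ be large, and then let the integer $P$ be large enough. The Ising model with $\xi(q)=\frac{2}{3n}q^3+q^P$ has, for $k=n+2$, a stable saddle point with positive entries that is not ultrametric.
\end{proposition}

\begin{proof}
Call $n$ of the replicas the core, and the other two $s$ and $s'$. Consider the box in which, for $c,c'$ in the core,
\[
Q_{cc'}\in[1-1/P,1],\qquad Q_{sc},Q_{s'c}\in[0.94,0.95],\qquad Q_{ss'}\in[0.85,0.92].
\]
Let $\Phi(Q)$ be the correlation matrix for the couplings $\xi'(Q_{ab})$. Its derivative is $\Gamma\Xi$, with $\Xi={\rm diag}\,\xi''(Q_{ab})$.

The couplings inside the core are at least $P/e$. As $P\to\infty$, the core therefore behaves as one spin up to exponentially small errors, while $\xi''=O(P^2)$. The term $q^P$ and its first two derivatives tend to zero on the other entries. Up to errors $O(1/n)+o_P(1)$ in the values of $\Phi$ and in the absolute row sums of its derivative, we thus have
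\[
\Phi_{sc}=\tanh h_s,\qquad \Phi_{ss'}=\tanh h_s\tanh h_{s'},\qquad
h_s=\frac2n\sum_cQ_{sc}^2\in[1.767,1.805],
\]
and similarly for $s'$. Here $\tanh h_s\in(0.943,0.948)$, so $\Phi$ maps the box into itself. The row sums of the derivative of these expressions are at most $2\cdot4\cdot0.95\,(1-0.943^2)<0.85$.

Hence $\Phi$ is a contraction. At its fixed point $\Gamma\Xi$ has spectral radius less than one, which means that $I''-\Xi$ is positive definite. Finally $Q_{ss'}<\min(Q_{sc},Q_{s'c})$, which violates ultrametricity.
\end{proof}

\section{Conclusions}

In the pure models with odd $p\geq 3$, the saddle points selected in \cite{cpv} need not be postulated. With the overlaps $q_m$ they are precisely the stable ones, and their sum exponentiates as in (\ref{expo}). The uniqueness of the overlap of a block, which was assumed in \cite{cpv}, also follows from stability.

The result also shows what stable saddle points cannot provide. In the Ising model the one-step solution fails at low temperature \cite{gardner,acz}. For odd $p$ there is no overlooked stable real saddle point at integer $k$ that could account for this failure. A derivation of the Gardner phase along these lines has to use other information, such as unstable or complex saddle points, or the continuation in the block size.

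Two points remain open here. For even $p$ we have not excluded stable saddle points whose signs cannot be removed by flipping replicas, since our correlation inequalities do not apply to them. Moreover (\ref{expo}) is an identity between formal series, and we have not proved that its resummation gives the free energy.

\end{document}
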